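\documentclass[11pt,a4paper]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{discussion}{Discussion}

\newcommand{\tp}[1]{\left(#1\right)}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\Nin}{N_{\mathrm{in}}}
\newcommand{\Nout}{N_{\mathrm{out}}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Approximation Threshold for the Regret of Bandits with Weakly Observable Graph Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

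\begin{document}

\begin{abstract}
Chen, Huang, Li and Zhang [NeurIPS 2021] proposed the fractional weak domination number $\delta^*$ as the parameter governing the $T^{2/3}$ min-max regret of a weakly observable feedback graph. We determine how accurate this parameter is and show that, in the worst case, no efficiently computable parameter does better. On graphs of maximum degree $\Delta$ and for long horizons, $\delta^*$ determines the regret within a factor $O\big((\log^2\Delta/\log\log\Delta)^{1/3}\big)$. For every large $\Delta$, beating this factor by more than a universal constant is NP-hard. On general $n$-vertex graphs the same threshold holds, with $n$ in place of $\Delta$, under Gap-ETH. We also prove that the best regret lower bound in terms of $\delta^*$ and $\Delta$ is of order $\big(\delta^*\log\log\Delta/\log\Delta+\log(1+\delta^*)\big)^{1/3}T^{2/3}$. The extremal graphs show that the $\log^2 n$ loss in the weak domination lower bound of Alon, Cesa-Bianchi, Dekel and Koren can be reduced by a factor of $\log\log n$, and by no more.
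\end{abstract}
\maketitle

\section{Introduction}

In the adversarial bandit problem with graph feedback~\cite{MS11}, the $n$ arms are the vertices of a known directed graph $G$. In each of $T$ rounds the player pulls an arm, pays its loss, and sees the losses of its out-neighbors. The min-max regret $R(G,T)$ measures how much more than the best fixed arm an optimal player must pay.

The work of~\cite{ACDK15} showed that $R(G,T)$ grows like $T^{2/3}$ exactly when $G$ is weakly observable. Write $R(G,T)=\kappa^{1/3}T^{2/3}$. For large $T$, their bounds place $\kappa$ between $\delta/\log^2n$ and $\delta\log n$ up to constants, where $\delta$ is the weak domination number. Chen, Huang, Li and Zhang~\cite{CHLZ21} replaced $\delta$ by its linear programming relaxation $\delta^*$, which can be computed in polynomial time. They placed $\kappa$ between $\delta^*/\alpha$ and $\delta^*\log n$, where $\alpha$ is the integrality gap of the dual program. They suggested that $\delta^*$ and the $k$-packing independence number are the right parameters for the problem, and asked whether rounding the dual to a $k$-packing independent set with $k>1$ gives a better lower bound.

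We determine how far this approach can go. There are two questions. How accurately does $\delta^*$ predict the regret? Could another efficiently computable parameter, such as a stronger relaxation, predict it more accurately? Let $\Delta$ be the largest in-degree or out-degree of $G$, and put
\[
D(G)=\max\big\{16,\min\{\Delta,n/\delta^*\}\big\},\qquad
\lambda(x)=\frac{\log x}{\log\log x},\qquad
\rho(x)=\tp{\frac{\log^2x}{\log\log x}}^{1/3}.
\]
Both $\lambda$ and $\rho$ are increasing for $x\ge16$. Hidden constants are universal unless indicated otherwise. We begin with the positive statement.

\begin{theorem}\label{thm:sandwich}
There are constants $c,C>0$ such that for every weakly observable $G$ and every $T\ge n^7$, with $D=D(G)$,
\[
c\tp{\frac{\delta^*}{\lambda(D)}+\log(1+\delta^*)}^{1/3}T^{2/3}\le R(G,T)\le C\tp{\delta^*\log D}^{1/3}T^{2/3}.
\]
In particular, solving one linear program approximates $R(G,T)$ within a factor $O(\rho(D))$.
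\end{theorem}

The upper bound is attained by disjoint unions of complete bipartite graphs~\cite{CHZ23}. One might expect the factor $\lambda(D)$ in the lower bound to be an artifact of rounding. We show that it is necessary, for every order of magnitude of $\delta^*$.

\begin{theorem}\label{thm:example}
For every sufficiently large $D$ and every integer $d\ge1$, there is a loopless weakly observable graph $G$ with $n\le dD$ vertices and maximum degree at most $D$ such that $\delta^*=\Theta(d)$, $\delta=\Theta(d\log D)$, and for all $T\ge n^7$,
\[
R(G,T)=\Theta\tp{\tp{\frac{d}{\lambda(D)}+\log(1+d)}^{1/3}T^{2/3}}.
\]
\end{theorem}

So $\Omega((\delta^*)^{1/3}T^{2/3})$ is not a valid lower bound. These graphs also have the largest possible ratio $\delta/\delta^*$, up to a constant. They therefore settle the same question for the integral parameter.

\begin{corollary}\label{cor:integral}
Every weakly observable graph with $n\ge16$ satisfies, for $T\ge n^7$,
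\[
R(G,T)=\Omega\tp{\tp{\frac{\delta\log\log n}{\log^2n}}^{1/3}T^{2/3}},
\]
and arbitrarily large graphs attain this bound up to a constant factor.
\end{corollary}

Our main result is that the ratio $\rho$ cannot be improved by changing the parameter, as long as the parameter is efficiently computable.

\begin{theorem}\label{thm:np}
There are constants $c,C>0$ such that for every sufficiently large fixed $\Delta$ the following problem is NP-hard. Given an integer $d$ and a loopless undirected weakly observable graph $G$ of maximum degree at most $\Delta$, distinguish between
\begin{itemize}
\item $R(G,T)\ge c\,(d\log\Delta)^{1/3}T^{2/3}$ for all $T\ge n^7$, and
\item $R(G,T)\le C\,(d/\lambda(\Delta))^{1/3}T^{2/3}$ for all $T\ge n^7$.
\end{itemize}
Hence, unless $\mathrm{P}=\mathrm{NP}$, the best polynomial-time approximation ratio for $R(G,T)$ on weakly observable graphs of maximum degree $\Delta$, with $T\ge n^7$, is $\Theta(\rho(\Delta))$.
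\end{theorem}

Without a degree bound, Theorem~\ref{thm:sandwich} gives the ratio $O(\rho(n))$. This too is optimal under a standard hypothesis, recalled in Section~\ref{sec:csp}.

\begin{theorem}\label{thm:general}
Consider approximating $R(G,n^7)$ on loopless undirected weakly observable graphs with $n$ vertices.
\begin{enumerate}
\item Under randomized Gap-ETH, no polynomial-time algorithm has ratio $o(\rho(n))$.
\item Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm has ratio $(\log n)^{2/3-\eps}$ for a fixed $\eps\in(0,2/3)$.
\end{enumerate}
\end{theorem}

The proofs rest on one observation. A player only needs to pay for observing those promising arms that no promising arm observes, and these arms form an independent set. We attach extra arms, called \emph{probes}, which observe a large independent set about $\lambda(D)$ vertices at a time, while each probe covers only a small portion of the graph. If all independent sets have size $O(d)$, the probes bring $\kappa$ down to $d/\lambda(D)$ for large $d$. If there is an evenly spread independent set of size $dD^{\Omega(1)}$, they do not help, and $\kappa$ is at least of order $d\log D$. We show that it is NP-hard to tell these two situations apart.

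\subsection*{Comparison of previous results and our results}
Table~\ref{tab:compare} lists the lower bounds on $\kappa=R(G,T)^3/T^2$ and the polynomial-time approximation ratios for $R(G,T)$, for long horizons.

\begin{table}[htbp]
\caption{Previous and new bounds}\label{tab:compare}
\small
\begin{tabular}{llll}
\toprule
 & Previous & This work & Optimality\\
\midrule
$\kappa$ in terms of $\delta,n$ & $\Omega(\delta/\log^2n)$ \cite{ACDK15} & $\Omega(\delta\log\log n/\log^2n)$ & unconditional\\
$\kappa$ in terms of $\delta^*,n$ & $\Omega(\delta^*/\log^2n)$ \cite{ACDK15} & $\Omega(\delta^*/\lambda(n))$ & unconditional\\
$\kappa$ in terms of $\delta^*,\Delta$ & $\Omega(\delta^*/\Delta)$ \cite{CHLZ21} & $\Omega(\delta^*/\lambda(\Delta))$ & unconditional\\
\midrule
Ratio, degree $\Delta$ & $\Delta^{O(1)}$ \cite{CHLZ21,HZ22} & $O(\rho(\Delta))$ & if $\mathrm{P}\ne\mathrm{NP}$\\
Ratio, general graphs & $O(\log n)$ \cite{ACDK15,CHLZ21} & $O(\rho(n))$ & under Gap-ETH\\
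\bottomrule
\end{tabular}
\end{table}

\begin{discussion}
The hardness results concern computing the value of the game. They do not exclude a characterization of the regret by a parameter that is hard to compute. The gaps in our reductions hold for all $T\ge n^7$ simultaneously, so they also apply to parameters that are only meant to describe the regret as $T\to\infty$. Optimality in Table~\ref{tab:compare} is in the worst case over graphs. On a graph with small $\alpha$, the bound $\delta^*/\alpha$ of~\cite{CHLZ21} can still be the better one.
\end{discussion}

\subsection*{Related Work}
He and Zhang~\cite{HZ22} improved the upper bound of~\cite{CHLZ21} on several graph families by decomposing the graph. Chen, He and Zhang~\cite{CHZ23} proved a direct-sum lower bound for non-interacting groups of arms by comparing a null instance with a mixture of alternatives. Our Theorem~\ref{thm:meta} uses the same kind of comparison, but allows the observed groups to overlap, which our reduction needs. The upper bound in Theorem~\ref{thm:sandwich} is a weakly observable counterpart of the logarithmic refinement in~\cite{EECC23}. Koc\'ak and Carpentier~\cite{KC23} determined the regret of graphs with all self-loops up to logarithmic factors. Our algorithm uses their distinction between exploring the promising arms from inside and from outside. More recent algorithms for weakly observable graphs~\cite{TI24,LY26} aim at adaptivity to stochastic losses and at computational efficiency.

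For strongly observable graphs the regret is governed by the independence number~\cite{ACDK15}, so it inherits polynomial inapproximability from~\cite{Has99}. Weakly observable graphs behave differently, since a polylogarithmic ratio is achievable. We are not aware of an earlier determination of their approximation threshold.

Several of our tools are standard. We round by sampling and deletion, as in~\cite{RT87,ACDK15}. Shifted potentials appear in~\cite{BCN14} and sums of potentials in~\cite{BCL18}. Tournaments without small dominating sets are due to Erd\H{o}s~\cite{Erd63}. Our reduction uses the conflict graph of~\cite{FGLSS96}, with an expander-based degree reduction in the spirit of~\cite{MR10}. Sparsification of constraint systems was developed in~\cite{Tre01,Lae14}. The idea of starting from a much smaller soundness, in order to end with soundness inversely proportional to the degree, is from Lee and Manurangsi~\cite{LM23}. The sampling step under Gap-ETH is a randomized graph product~\cite{BS92}; see also~\cite{CCK17}.

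Section~\ref{sec:pre} fixes notation and states the results we import. Sections~\ref{sec:alg} and~\ref{sec:analysis} give an algorithm whose leading regret term depends only on the independent sets of the graph. Section~\ref{sec:lb} proves Theorems~\ref{thm:sandwich} and~\ref{thm:example}, using a meta lower bound that is proved in Section~\ref{sec:meta}. Section~\ref{sec:hard} proves the hardness results.

\section{Preliminaries}\label{sec:pre}

Logarithms are natural. For a vector $x$ and a set $A$ of coordinates, $x(A)=\sum_{i\in A}x(i)$.

\subsection{Graphs}
Let $G=(V,E)$ be a directed graph on $n\ge2$ vertices, with in-neighborhoods $\Nin(\cdot)$ and out-neighborhoods $\Nout(\cdot)$. An undirected edge stands for two opposite directed edges. The graph is \emph{observable} if every vertex has an in-neighbor. It is \emph{weakly observable} if in addition there are vertices $i\ne j$ with $i,j\notin\Nin(j)$.

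A set is \emph{independent} if it spans no edge, self-loops included. We write $\iota(G)$ for the largest size of an independent set. An independent set $S$ is \emph{$k$-packing} if $|\Nout(v)\cap S|\le k$ for all $v\in V$.

Let $G$ be observable and let $U$ be its set of vertices without self-loops. For $I\subseteq U$ define
\[
\delta^*(I)=\min\big\{x(V): x\ge0,\ x(\Nin(j))\ge1\text{ for all }j\in I\big\}.
\]
As in~\cite{CHLZ21}, $\delta^*=\delta^*(U)$, and $\delta$ is the same minimum over integral $x$. This $\delta$ differs from that of~\cite{ACDK15} by at most one. If $G$ is weakly observable, then $1\le\delta^*\le|U|$. By linear programming duality there is $y\ge0$, supported on $U$, with
\begin{equation}\label{eq:dual}
y(U)=\delta^*,\qquad y(\Nout(v))\le1\quad\text{for all }v\in V.
\end{equation}
Let $D=D(G)$. Summing the primal constraints gives $|U|\le\Delta\delta^*$. Together with $|U|\le n$, this gives the first of the inequalities
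\begin{equation}\label{eq:basic}
|U|\le D\delta^*,\qquad \delta\le(1+\log D)\,\delta^*.
\end{equation}
For the second, take an optimal $x$ and select each $v$ independently with probability $\min\{1,x(v)\log D\}$. In expectation at most $|U|/D\le\delta^*$ vertices of $U$ remain undominated, and we add one in-neighbor for each.

\subsection{Bandits}
An adversary fixes $\ell_1,\dots,\ell_T\in[0,1]^V$. In round $t$ the player pulls $A_t$ and observes $\ell_t(j)$ for $j\in\Nout(A_t)$. The regret is $\E\sum_t\ell_t(A_t)-\min_j\sum_t\ell_t(j)$. The min-max regret $R(G,T)$ is the infimum, over randomized players who know $G$ and $T$, of the worst-case regret.

\subsection{Optimization}
Let $\mathcal X$ be the probability simplex on $V$ and let $\Psi(x)=\sum_j\psi(x(j))$, with Bregman divergence $B_\Psi$. Mirror descent on vectors $\hat\ell_t$ starts at $X_1=\argmin_{\mathcal X}\Psi$ and sets
\begin{equation}\label{eq:md}
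X_{t+1}=\argmin_{x\in\mathcal X}\ \inner{x}{\hat\ell_t}+B_\Psi(x,X_t).
\end{equation}
We use the following standard bound.

\begin{lemma}\label{lem:md}
Let $\psi$ be continuous on $[0,1]$ and twice continuously differentiable on $(0,1]$, with $\psi''$ positive and nonincreasing and $\psi'(0+)=-\infty$. If all $\hat\ell_t$ are nonnegative, then for every $x\in\mathcal X$,
\[
\sum_{t=1}^T\inner{X_t-x}{\hat\ell_t}\le\max_{\mathcal X}\Psi-\min_{\mathcal X}\Psi+\frac12\sum_{t=1}^T\sum_{j\in V}\frac{\hat\ell_t(j)^2}{\psi''(X_t(j))}.
\]
\end{lemma}
\begin{proof}
The iterates have positive coordinates. The optimality condition in~\eqref{eq:md} gives
\[
\inner{X_t-x}{\hat\ell_t}\le B_\Psi(x,X_t)-B_\Psi(x,X_{t+1})+\big[\inner{X_t-X_{t+1}}{\hat\ell_t}-B_\Psi(X_{t+1},X_t)\big].
\]
A coordinate that increases contributes at most $0$ to the bracket. A coordinate $j$ that decreases by $s$ contributes at most $s\hat\ell_t(j)-s^2\psi''(X_t(j))/2\le\hat\ell_t(j)^2/(2\psi''(X_t(j)))$. Sum over $t$ and use $B_\Psi(x,X_1)\le\Psi(x)-\Psi(X_1)$.
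\end{proof}

\subsection{Constraint Satisfaction}\label{sec:csp}
A \emph{$q$-CSP} is a list of constraints, each on a $q$-tuple of variables with values in an alphabet $\Sigma$. Its \emph{value} is the largest fraction of constraints satisfied by one assignment. We assume that each single constraint is satisfiable, since the gap problems below are trivial otherwise. The first result we need is the PCP theorem combined with parallel repetition.

\begin{lemma}[\cite{ALMSS98,Fei98,Raz98}]\label{lem:raz}
There is a constant $C$ such that for every fixed $\sigma\in(0,1/2)$ it is NP-hard to distinguish value $1$ from value at most $\sigma$, for $2$-CSPs with $|\Sigma|\le\sigma^{-C}$ in which each variable occurs in at most $\sigma^{-C}$ constraints.
\end{lemma}

\begin{lemma}[{\cite{DFKRS11}; see \cite[Theorem 1.5]{DHK15}}]\label{lem:dfkrs}
For every $\eps\in(0,1)$ there are a constant $q$ and a polynomial-time reduction from 3SAT instances of size $N$ to $q$-CSPs with $|\Sigma|=\mathrm{poly}(1/\sigma)$, where $\sigma=2^{-(\log N)^{1-\eps}}$. Satisfiable instances are mapped to value $1$ and the others to value at most $\sigma$.
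\end{lemma}

\emph{Randomized Gap-ETH}~\cite{Din16,MR17} is the following hypothesis. For some $\eps_0,c_0>0$, no bounded-error randomized algorithm running in time $O(2^{c_0N})$ distinguishes satisfiable 3-CNF formulas on $N$ variables from formulas of value at most $1-\eps_0$.

\section{The Algorithm}\label{sec:alg}

Our examples need an algorithm whose regret can be much smaller than $(\delta^*)^{1/3}T^{2/3}$. The following guarantee involves only the cost of dominating independent sets.

\begin{theorem}\label{thm:ub}
Let $G$ be observable and let $a,b,r\ge1$ be real numbers. Suppose that every independent set $I$ satisfies
\[
|I|\le a\qquad\text{and}\qquad\delta^*(I)\le b+|I|/r.
\]
Put $\Gamma=a/r+b\log(1+r)$. Then for every $T$,
\[
R(G,T)\le8\,\Gamma^{1/3}T^{2/3}+3\sqrt{n\log n}\;T^{7/12}.
\]
In particular, $R(G,T)=O(\Gamma^{1/3}T^{2/3})$ for $T\ge n^7$.
\end{theorem}

Set
\[
\gamma=(\Gamma/T)^{1/3},\qquad\eta=\gamma^2,\qquad\beta=\frac{\sqrt\gamma}{n},\qquad\eta'=\tp{\frac{\sqrt\gamma\,\log n}{nT}}^{1/2}.
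\]
We may assume $\gamma\le1/4$, since otherwise the theorem follows from $R(G,T)\le T$. Let
\[
g(z)=z+\min\{1/b,\,rz\},
\]
and define $\phi$ and the potential $\psi$ by
\[
\phi(0)=\phi'(0)=0,\qquad\phi''(x)=\frac{1}{(x+1/a)\,g(x+1/a)},\qquad\psi(x)=\frac{\phi(x)}{\eta}+\frac{x\log x}{\eta'}.
\]
The shift by $1/a$ keeps $n$ out of the range of the first part of the potential. The entropy part only contributes to the lower-order term.

\begin{algorithm}[ht]
$X_1\gets$ the uniform distribution on $V$\;
\For{$t=1,\dots,T$}{
Call an arm $j$ \emph{heavy} if $X_t(j)\ge\beta$\;
$I_t\gets$ the set of heavy arms with no heavy in-neighbor\;
Find $u_t\in\mathcal X$ with $u_t(\Nin(j))\ge g(X_t(j)+1/a)/5$ for all $j\in I_t$\;
$\tilde X_t\gets(1-2\gamma)X_t+\gamma u_t+\gamma X_1$\;
Pull $A_t\sim\tilde X_t$\;
$\hat\ell_t(j)\gets\ell_t(j)\,\one[j\in\Nout(A_t)]/\tilde X_t(\Nin(j))$ for all $j\in V$\;
Compute $X_{t+1}$ by~\eqref{eq:md}\;
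}
\caption{Mirror descent that explores an independent set}\label{alg:main}
\end{algorithm}

The set $I_t$ is independent: an edge inside it, including a self-loop, would give one of its vertices a heavy in-neighbor. In contrast to~\cite{CHLZ21}, the exploration distribution $u_t$ is recomputed in every round and only has to dominate $I_t$.

\section{The Analysis}\label{sec:analysis}

\begin{lemma}
The distribution $u_t$ in Algorithm~\ref{alg:main} exists.
\end{lemma}
\begin{proof}
Write $z_j=X_t(j)+1/a$. Since $|I_t|\le a$, we have $\sum_{j\in I_t}z_j\le2$. For $\theta\in[0,1/b]$ let $J_\theta=\{j\in I_t:rz_j>\theta\}$, and let $x_\theta$ attain $\delta^*(J_\theta)$, using the same vector for equal sets. The vector $x=\int_0^{1/b}x_\theta\,d\theta$ satisfies $x(\Nin(j))\ge\min\{1/b,rz_j\}$ for $j\in I_t$. Its total weight is at most
\[
\int_0^{1/b}\tp{b+\frac{|J_\theta|}{r}}d\theta\le1+\sum_{j\in I_t}z_j\le3.
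\]
For each $j\in I_t$ add weight $z_j$ to one in-neighbor of $j$. The total is now at most $5$, and $x(\Nin(j))\ge g(z_j)$. Divide by $5$ and place the remaining probability arbitrarily.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
The function $\psi$ satisfies the hypotheses of Lemma~\ref{lem:md}. We have $g(z)\ge rz$ for $z\le1/(rb)$ and $g(z)=z+1/b$ for larger $z$. Hence for all $x\ge0$,
\[
0\le\phi'(x)\le\int_{1/a}^\infty\frac{dz}{rz^2}+\int_{1/(rb)}^\infty\frac{dz}{z(z+1/b)}=\frac ar+b\log(1+r)=\Gamma.
\]
So $0\le\phi(x)\le\Gamma x$, and the range of $\Psi$ on $\mathcal X$ is at most $\Gamma/\eta+(\log n)/\eta'$.

Let $O_t(j)=\tilde X_t(\Nin(j))$. Conditionally on the past, $\hat\ell_t(j)$ has mean $\ell_t(j)$ and second moment at most $1/O_t(j)$. We bound $\sum_j1/\big(\psi''(X_t(j))\,O_t(j)\big)$ by splitting the arms into three classes.
\begin{itemize}
\item For $j\in I_t$, use $1/\psi''(X_t(j))\le\eta z_jg(z_j)$ and $O_t(j)\ge\gamma g(z_j)/5$. These arms contribute at most $10\eta/\gamma$.
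\item Every other heavy arm has a heavy in-neighbor, so $O_t(j)\ge\beta/2$. Since $1/\psi''(x)\le\eta'x$, these arms contribute at most $2\eta'/\beta$.
\item An arm that is not heavy has $1/\psi''(X_t(j))\le\eta'\beta$ and $O_t(j)\ge\gamma/n$. These arms contribute at most $\eta'\beta n^2/\gamma$.
\end{itemize}
The last two contributions add up to $3\eta'n/\sqrt\gamma$. Playing $\tilde X_t$ instead of $X_t$ costs at most $2\gamma$ per round. Lemma~\ref{lem:md} therefore bounds the regret by
\[
2\gamma T+\frac\Gamma\eta+\frac{5\eta T}{\gamma}+\frac{\log n}{\eta'}+\frac{3\eta'nT}{2\sqrt\gamma}
=8\gamma T+\frac52\sqrt{nT\log n}\;\gamma^{-1/4}.
\]
The first claim follows from $\Gamma\ge\log2$, and the second from $(n\log n)^6=O(n^7)$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sandwich}]
Every independent set lies in $U$. Apply Theorem~\ref{thm:ub} with $a=|U|$, $b=\delta^*$ and $r=|U|/\delta^*$. By~\eqref{eq:basic}, $\Gamma\le\delta^*(1+\log(1+D))$.
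\end{proof}

\section{Lower Bounds}\label{sec:lb}

All our regret lower bounds come from one meta lower bound, proved in Section~\ref{sec:meta}.

\begin{theorem}\label{thm:meta}
Let $S$ be an independent set with $|S|\ge2$, and fix $q$ partitions of $S$ whose parts all have size at least $m$. Suppose that for every $v\in V$ the set $\Nout(v)\cap S$ is covered by a family $\mathcal C_v$ of parts whose sizes sum to at most $k$, where $k\ge1$. The parts in $\mathcal C_v$ may come from different partitions. Put
\[
\Lambda=\frac{|S|}{qk}\log\tp{1+\frac{m}{100q^2}}.
\]
Then $R(G,T)\ge\frac3{40}\Lambda^{1/3}T^{2/3}$ for every $T\ge\Lambda$, and in particular for every $T\ge n^7$.
\end{theorem}

For a $k$-packing independent set $S$, the partition into singletons gives $\Lambda=\Omega(|S|/k)$. The partition with one part, used with $m=k=|S|$, gives $\Lambda=\Omega(\log|S|)$. These are the two bounds of~\cite[Theorem 2]{CHLZ21}. The general form is needed in Section~\ref{sec:hard}.

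\subsection{Lower Bound via Rounding the Dual}

\begin{lemma}\label{lem:round}
Let $G$ be weakly observable and let $k$ be an integer with $k!\ge D=D(G)$. Then $G$ has a $k$-packing independent set of size at least $\delta^*/8$.
\end{lemma}
\begin{proof}
Take $y$ from~\eqref{eq:dual}. Every vertex has an in-neighbor, so $y(j)\le1$. Moreover,
\[
\sum_jy(j)\,|\Nin(j)|=\sum_vy(\Nout(v))\le\min\{\Delta\delta^*,n\}\le D\delta^*.
\]
Sample each $j\in U$ independently with probability $y(j)/4$. Discard a sampled vertex $j$ if it has a sampled out-neighbor, or if some in-neighbor of $j$ has at least $k$ sampled out-neighbors other than $j$. The remaining set $S$ is independent and $k$-packing.

Condition on $j$ being sampled. As $j$ has no self-loop, the first event has probability at most $1/4$. For each in-neighbor, the second has probability at most $4^{-k}/k!\le1/(4D)$. Thus
\[
\E|S|\ge\sum_j\frac{y(j)}4\tp{\frac34-\frac{|\Nin(j)|}{4D}}\ge\frac{\delta^*}8.\qedhere
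\]
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:sandwich}]
The least $k$ with $k!\ge D$ is $O(\lambda(D))$. If $\delta^*\ge16$, apply the two special cases of Theorem~\ref{thm:meta} to the set from Lemma~\ref{lem:round}. If $\delta^*<16$, use the result of~\cite{ACDK15} that every weakly observable graph has $R(G,T)\ge cT^{2/3}$ for a universal $c>0$.
\end{proof}

\subsection{Attaching Probes}\label{sec:probes}

The following operation is used both for the extremal graphs and for the hardness results. Let $r\ge2$ and $p$ be integers with $r\le p\le r^3$. Let $H$ be a loopless graph whose vertices are partitioned into $d$ \emph{clusters}, each of which is partitioned into $p$ nonempty \emph{cells}. Assume $dp>r$. We build $H^+$ as follows.
\begin{itemize}
\item Divide the clusters into $b=\lceil d/r^2\rceil$ nonempty \emph{groups} of at most $r^2$ clusters each.
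\item For each group and each set of $r$ cells in that group, add a new vertex, called a \emph{probe}. Join it by undirected edges to all vertices of these $r$ cells.
\item Join every two probes of the same group by an undirected edge.
\end{itemize}
A group has at most $r^5$ cells and therefore at most $r^{5r}$ probes. The graph $H^+$ is loopless and observable, and each probe misses some cell. So $H^+$ is weakly observable. It is undirected if $H$ is.

\begin{lemma}\label{lem:probes}
Every independent set $I$ of $H^+$ is dominated by at most $2b+|I|/r$ vertices. If $\iota(H)\le Kd$ with $K\ge1$, then $\iota(H^+)\le2Kd$, and for $T\ge|V(H^+)|^7$,
\[
R(H^+,T)=O\tp{K^{1/3}\tp{d/r+\log(1+d)}^{1/3}T^{2/3}}.
\]
\end{lemma}
\begin{proof}
Consider one group. The set $I$ contains at most one of its probes, which one vertex dominates. If $I$ contains $s$ vertices of $H$ from this group, they lie in at most $s$ cells and are dominated by $\lceil s/r\rceil$ probes. Summing over groups proves the first claim. Also $|I|\le Kd+b\le2Kd$.

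Apply Theorem~\ref{thm:ub} with $(2Kd,\,2b,\,r')$ in place of $(a,b,r)$, where $r'=\min\{r,d\}$. Using $b\le d/r^2+1$, we get
\[
\Gamma=\frac{2Kd}{r'}+2b\log(1+r')\le2K\tp{\frac dr+1}+\frac{2d}{r}+2\log(1+d).\qedhere
\]
\end{proof}

\subsection{Instances with the Least Possible Regret}

\begin{proof}[Proof of Theorem~\ref{thm:example}]
Let $r$ be the largest integer with $r^{6r}\le D$. Put $h=\lceil r\log r\rceil$, $p=rh$ and $M=p\,8^h$. Then $r=\Theta(\lambda(D))$ and $h=\Theta(\log D)$. For large $D$ we have $r<p\le r^3$ and $M\le r^{5r}$.

Split $M$ vertices into $p$ cells of size $8^h$, and take a uniformly random tournament on them. By Hoeffding's inequality, all in-degrees are at least $M/3$ with probability $1-o(1)$. The probability that some $h$ vertices dominate an entire cell is at most
\[
p\,M^h\,(1-2^{-h})^{8^h-h}\le\exp\tp{O(h^2)-4^h/2}=o(1).
\]
Fix a tournament in which all in-degrees are at least $M/3$ and no $h$ vertices dominate a cell. Let $H$ consist of $d$ disjoint copies of it, each forming a cluster, and let $G=H^+$. The maximum degree of $G$ is at most $M+r^{5r}\le D$, and $n\le d(M+r^{5r})\le dD$.

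\emph{The fractional parameter.} Weight $1/M$ on each vertex of $H$ puts total weight at most $1$ in every out-neighborhood, so $\delta^*\ge d$ by duality. Weight $3/M$ on each vertex of $H$ dominates $V(H)$ fractionally. The probes of a group are dominated by one of them together with one of its neighbors. Hence $\delta^*\le3d+2b\le5d$.

\emph{The integral parameter.} Let $Z$ dominate $G$, and suppose that it contains fewer than $dh/2$ probes. These probes reach fewer than $dhr/2=dp/2$ cells. So more than $d/2$ clusters have a cell that they do not reach. Such a cell must be dominated from within its own cluster, which takes more than $h$ vertices. Thus every dominating set has at least $dh/2$ vertices. With~\eqref{eq:basic}, this gives $\delta=\Theta(d\log D)$.

\emph{The regret.} We have $\iota(H)=d$, so Lemma~\ref{lem:probes} with $K=1$ gives the upper bound. Theorem~\ref{thm:sandwich} gives the lower bound, since $D(G)\le D$.
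\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:integral}]
Combine Theorem~\ref{thm:sandwich} with $\delta^*\ge\delta/(1+\log D(G))$ and $D(G)\le n$. For tightness, take $d=D$ in the construction above. Then $D\le n\le D^2$, and the term $d/\lambda(D)$ dominates $\log(1+d)$.
\end{proof}

\begin{remark}
These graphs answer the rounding question of~\cite{CHLZ21}. By Lemma~\ref{lem:probes}, for every $k$, each of their $k$-packing independent sets $S$ satisfies $|S|/k\le2b+2d/r=O(1+\delta^*/\lambda(D))$. So the value of $|S|/k$ obtained in Lemma~\ref{lem:round} is optimal for $\delta^*\ge\lambda(D)$.

The choice $d=\lceil\log D\rceil$ gives $\delta=\Theta(\log^2n)$ and regret $\Theta((\log\log n)^{1/3}T^{2/3})$. The lower bound $\Omega((\log(\delta/\log n))^{1/3}T^{2/3})$ of~\cite{CHLZ21} is therefore the best possible at this value of $\delta$. Finally, replacing the tournaments by cliques gives undirected graphs with the same order of $\delta^*$ and of regret.
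\end{remark}

\section{Proof of the Meta Lower Bound (Theorem~\ref{thm:meta})}\label{sec:meta}

Fix a player and let $R$ be its worst-case regret. Put
\[
\eps=\frac12\tp{\frac\Lambda T}^{1/3}\le\frac12,\qquad\nu=\frac m{100q^2},\qquad s=\left\lfloor\frac{\log(1+\nu)}{4\eps^2}\right\rfloor.
\]

\subsection{The Instances}
We use the stochastic instances of~\cite{ACDK15,CHLZ21}. Arms outside $S$ always have loss $1$. Under $\Prob_0$, the losses in $S$ are independent $\mathrm{Ber}(1/2)$ variables. Under $\Prob_j$, for $j\in S$, the losses of arm $j$ are $\mathrm{Ber}(1/2-\eps)$ instead. Let $W$ be the number of pulls outside $S$, and let $f_j$ be the fraction of rounds in which $j$ is pulled. Then
\begin{equation}\label{eq:regrets}
R\ge\tfrac12\,\E_0W,\qquad R\ge\eps T\,(1-\E_jf_j)\quad\text{for all }j\in S.
\end{equation}

The law of the pulls does not change if each arm has a pre-drawn list of independent losses and its $i$-th observation returns the $i$-th entry. Let $L_j$ be the likelihood ratio of $\Prob_j$ to $\Prob_0$ on the first $s$ entries of list $j$. Under $\Prob_0$, the $L_j$ are independent, with mean $1$ and variance $(1+4\eps^2)^s-1\le\nu$.

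Let $B_j$ be the event that $j$ is observed more than $s$ times. Both $\one[B_j]$ and $f_j\one[B_j^c]$ are determined by the player's random seed, the other lists, and the first $s$ entries of list $j$. Since $f_j\le\one[B_j]+f_j\one[B_j^c]$, a change of measure gives
\begin{equation}\label{eq:split}
\sum_{j\in S}\E_jf_j\le\sum_{j\in S}\E_0\big[L_j\one[B_j]\big]+\E_0\sum_{j\in S}L_jf_j.
\end{equation}

\subsection{From Observations to Regret}
We have $\sum_jf_j\le1$, $\nu\le|S|/100$ and $|S|\ge2$. So the last term of~\eqref{eq:split} is at most
\[
\E_0\max_jL_j\le1+\Big(\sum_{j\in S}\E_0(L_j-1)^2\Big)^{1/2}\le1+\sqrt{|S|\nu}\le\frac{6|S|}{10}.
\]

For the other term, treat parts from different partitions as distinct. Whenever an arm $v\notin S$ is pulled, \emph{charge} each part in $\mathcal C_v$ once. Pulls in $S$ observe nothing in $S$, so every observation of $j\in S$ charges one of the $q$ parts containing $j$. Let $B_P$ be the event that the part $P$ is charged at least $(s+1)/q$ times. Then
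\[
\one[B_j]\le\sum_{P\ni j}\one[B_P],\qquad\sum_P|P|\,\one[B_P]\le\frac{qkW}{s+1}.
\]
Within a part, the likelihood ratios average out: $\E_0\big|\sum_{j\in P}(L_j-1)\big|\le\sqrt{|P|\nu}\le|P|/(10q)$. Since $\sum_P|P|=q|S|$, we obtain
\[
\sum_{j\in S}\E_0\big[L_j\one[B_j]\big]\le\sum_P\E_0\Big[\one[B_P]\sum_{j\in P}L_j\Big]\le\frac{qk\,\E_0W}{s+1}+\frac{|S|}{10}\le|S|\tp{\frac{8\eps^2R}{\Lambda}+\frac1{10}}.
\]
The last step uses~\eqref{eq:regrets} and $s+1\ge\log(1+\nu)/(4\eps^2)$. Averaging the second inequality of~\eqref{eq:regrets} over $j\in S$ now yields
\[
R\ge\eps T\tp{\frac3{10}-\frac{8\eps^2R}{\Lambda}}=\frac{3\eps T}{10}-R.
\]
Hence $R\ge\frac3{40}\Lambda^{1/3}T^{2/3}$, which proves Theorem~\ref{thm:meta}.

\section{Hardness of Approximating the Regret}\label{sec:hard}

An ordinary gap for the independence number does not suffice for our purpose. A large independent set may be easy to learn if a few arms observe all of it. In the yes case we need an independent set that takes $\Omega(d)$ arms to observe. In the no case we need independence number $O(d)$, for the same $d$. The following definition captures this.

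\begin{definition}
A \emph{$(q,m,w)$-system of order $d$} is a loopless undirected graph $H$ together with
\begin{itemize}
\item a partition of $V(H)$ into nonempty cliques $(Q_e)_{e\in F}$ of size at most $w$, where $|F|=md$;
\item $q$ partitions of $F$ into \emph{blocks} of size $m$, such that $e$ and $f$ share a block whenever there is an edge between $Q_e$ and $Q_f$.
\end{itemize}
The system is \emph{full} if some independent set meets every $Q_e$. For $K\ge1$, it is \emph{$K$-thin} if $\iota(H)\le Kd$.
\end{definition}

\subsection{From Systems to Regret}

\begin{lemma}\label{lem:gap}
Fix $q$, and let $m=r^r$ for an integer $r$ that is sufficiently large in terms of $q$. Given a $(q,m,w)$-system $H$, one can construct in time $\mathrm{poly}(|V(H)|)$ an integer $d$ and a loopless undirected weakly observable graph $G$ with the following properties. It has $m\le n\le m^6|V(H)|$ vertices and maximum degree at most $qmw+m^5$. For all $T\ge n^7$,
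\begin{itemize}
\item if $H$ is full, then $R(G,T)=\Omega_q\big((d\,r\log r)^{1/3}T^{2/3}\big)$;
\item if $H$ is $K$-thin, then $R(G,T)=O\big((Kd/r)^{1/3}T^{2/3}\big)$.
\end{itemize}
The ratio of the two bounds is $\Omega_q(K^{-1/3}\rho(m))$.
\end{lemma}
\begin{proof}
Replace $H$ by $r^2$ disjoint copies of itself. This preserves fullness and $K$-thinness, and the new order $d$ is at least $r^2$. For each block of the first partition, let the union of its $m$ cliques be a cluster. Divide each cluster into $p=r$ cells, each consisting of $m/r$ cliques. Let $G=H^+$ as in Section~\ref{sec:probes}. Each group has at most $m^5$ probes, which gives the bounds on size, degree and running time.

If $H$ is $K$-thin, apply Lemma~\ref{lem:probes} and note that $\log(1+d)\le\sqrt d\le d/r$.

If $H$ is full, let $S$ be an independent set with one vertex in each clique, and identify $S$ with $F$. The blocks and the cells give $q+1$ partitions of $S$ with parts of size at least $m/r$. The neighbors in $S$ of a vertex of $Q_e$ lie in the $q$ blocks containing $e$, whose sizes sum to $qm$. The neighbors in $S$ of a probe lie in $r$ cells, which contain $m$ elements of $S$ in total. Theorem~\ref{thm:meta} applies with
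\[
\Lambda=\frac{md}{(q+1)\,qm}\log\tp{1+\frac{m}{100\,r(q+1)^2}}=\Omega_q(d\,r\log r).
\]
Finally, $r^2\log r=\Theta(\rho(m)^3)$.
\end{proof}

\subsection{From Constraints to Systems}

We will test the consistency of a variable only within blocks of $m$ constraints. Two random partitions of its occurrences expand well enough for this.

\begin{lemma}\label{lem:expander}
Let $m,s_0$ be positive integers and let $Y$ be a set of size $4m^3s_0$. Take two independent uniformly random partitions of $Y$ into blocks of size $m$. With probability greater than $1-s_0^{-1/2}$, every $A\subseteq Y$ with $|A|\le s_0$ meets at least $|A|/4$ blocks, counted over both partitions.
\end{lemma}
\begin{proof}
Each partition has $M=4m^2s_0$ blocks. If a set $A$ of size $s$ fails, then $s>4$, and in each partition $A$ lies in the union of some $u=\lfloor s/4\rfloor$ blocks. For one partition this has probability at most
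\[
\binom Mu\tp{\frac uM}^s\le\tp{\frac{4eM}s}^{s/4}\tp{\frac s{4M}}^s=e^{s/4}\tp{\frac s{4M}}^{3s/4}.
\]
There are at most $(emM/s)^s$ sets of size $s$. The total failure probability is therefore at most
\[
\sum_{s=1}^{s_0}\tp{\frac{e^{3/2}m}{8}\sqrt{\frac sM}}^s
=\sum_{s=1}^{s_0}\tp{\frac{e^{3/2}}{16}\sqrt{\frac s{s_0}}}^s
\le\frac1{\sqrt{s_0}}\sum_{s\ge1}s\,(0.3)^s<\frac1{\sqrt{s_0}}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:system}
Fix $q$. Given a $q$-CSP $\Phi$ over $\Sigma$ and an integer $m\ge2$, one can construct a $(2q,m,|\Sigma|^q)$-system $H$ in randomized time $\mathrm{poly}(|\Phi|,|\Sigma|,m)$ such that
\begin{itemize}
\item if $\Phi$ has value $1$, then $H$ is full;
\item if $\Phi$ has value at most $m^{-1}(32qm^2)^{-q}$, then $H$ is $(8q+1)$-thin with probability at least $0.9$.
\end{itemize}
If $m$ and the number of occurrences of each variable are bounded by constants, the construction can be made deterministic.
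\end{lemma}
\begin{proof}
\emph{Construction.} Replace every constraint by $4m^3t$ copies, with $t$ chosen below. This does not change the value. Let $F$ be the resulting list and let $d=|F|/m$. For a variable $v$ and a position $i\in\{1,\dots,q\}$, let $Y_{v,i}\subseteq F$ consist of the constraints whose $i$-th variable is $v$. Each nonempty $Y_{v,i}$ has size $4m^3s_0$ for an integer $s_0=s_0(v,i)\ge t$. Equip it with two partitions as in Lemma~\ref{lem:expander}.

If there are $N$ variables and $t=100q^2N^2$, then with probability at least $0.9$ all these pairs of partitions have the stated expansion. In the bounded case take $t=1$. The sets $Y_{v,i}$ then have constant size, so good partitions, which exist by the lemma, can be found by exhaustive search. For each $i$ the sets $Y_{v,i}$ partition $F$. We thus obtain $2q$ partitions of $F$ into blocks of size $m$.

The clique $Q_e$ has one vertex for each satisfying assignment to the variables of $e$. For $e\ne f$, join a vertex of $Q_e$ to a vertex of $Q_f$ if, for some $(v,i)$, the constraints $e$ and $f$ share a block of $Y_{v,i}$ and the two assignments disagree on $v$. This is a $(2q,m,|\Sigma|^q)$-system of order $d$. An assignment satisfying all of $\Phi$ gives an independent set meeting every clique.

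\emph{Soundness.} Assume that all pairs of partitions expand, and let $I$ be an independent set. It has at most one vertex in each $Q_e$. Fix $(v,i)$ with $Y_{v,i}$ nonempty. For $\tau\in\Sigma$, let the \emph{class} $A_\tau$ be the set of $e\in Y_{v,i}$ such that $I$ has a vertex in $Q_e$ assigning $\tau$ to $v$. By independence, no block of $Y_{v,i}$ meets two different classes. There are $2|Y_{v,i}|/m=8m^2s_0$ such blocks. Call a class \emph{small} if it has at most $s_0$ elements, and \emph{large} otherwise.

A small class $A_\tau$ meets at least $|A_\tau|/4$ blocks. So the small classes have total size at most $8|Y_{v,i}|/m$. Summing over $(v,i)$, at most $8q|F|/m=8qd$ vertices of $I$ have their constraint in some small class. Let $I'$ consist of the other vertices of $I$.

A large class meets at least $s_0/4$ blocks, so each $(v,i)$ has at most $32m^2$ large classes. For each variable $v$, list the values $\tau$ whose class is large for some position $i$. The list has at most $32qm^2$ entries. Independently give each variable a uniformly random value from its list, or an arbitrary value if the list is empty. A vertex of $I'$ uses only listed values, so it agrees with this assignment with probability at least $(32qm^2)^{-q}$. Distinct vertices of $I'$ belong to distinct constraints. By the assumption on the value of $\Phi$,
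\[
|I'|\,(32qm^2)^{-q}\le m^{-1}(32qm^2)^{-q}\,|F|.
\]
Thus $|I'|\le d$ and $|I|\le(8q+1)d$.
\end{proof}

\subsection{Graphs of Bounded Degree}

\begin{proof}[Proof of Theorem~\ref{thm:np}]
Let $m=r^r$ with $r$ a large constant. Apply Lemma~\ref{lem:raz} with $\sigma=m^{-1}(64m^2)^{-2}$, and then the deterministic version of Lemma~\ref{lem:system}. It follows that it is NP-hard to distinguish full from $17$-thin $(4,m,w)$-systems, where $w\le m^{C_1}$ for a universal constant $C_1$.

Lemma~\ref{lem:gap} turns such a system into a graph of maximum degree at most $4m^{C_1+1}+m^5\le m^{C_2}$, again with $C_2$ universal. Given $\Delta$, let $r$ be the largest integer with $r^{C_2r}\le\Delta$. Then $r\log r=\Theta(\log\Delta)$ and $r=\Theta(\lambda(\Delta))$, so the two cases of Lemma~\ref{lem:gap} are the two cases of the theorem. Their ratio is $\Omega(\rho(\Delta))$, and Theorem~\ref{thm:sandwich} supplies the matching approximation algorithm.
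\end{proof}

\subsection{General Graphs}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
(1) Suppose that an algorithm with ratio $o(\rho(n))$ runs in time $O(n^B)$, where $B\ge1$. Let $K$ be a large integer constant, and take a 3-CNF formula on $N$ variables. Let $r$ be the least integer with $m=r^r\ge2^{2N/K}$. For large $N$ we have $m\le2^{3N/K}$.

For each $e\in F=\{1,\dots,m\}$, form a \emph{test} by sampling $\lceil2\eps_0^{-1}\log m\rceil$ clauses uniformly and independently. Let $Q_e$ consist of the assignments to the variables of these clauses that satisfy all of them. If some $Q_e$ is empty, reject the formula. Otherwise join every two vertices that disagree on a variable. With $F$ as the only block, this is a $(1,m,w)$-system $H$ of order $1$, where $w=m^{O(1/\eps_0)}$.

If the formula is satisfiable, then $H$ is full. Suppose that its value is at most $1-\eps_0$. A fixed assignment passes each test with probability at most $m^{-2}$. So it passes at least $K$ tests with probability at most $m^Km^{-2K}\le2^{-2N}$. Every independent set of $H$ extends to an assignment of all variables that passes the corresponding tests. By a union bound, $H$ is $K$-thin with probability at least $1-2^{-N}$.

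Lemma~\ref{lem:gap} gives a graph with $m\le n\le m^{O(1/\eps_0)}$ and a gap of $\Omega_{\eps_0}(K^{-1/3}\rho(n))$ between the two cases. For large $N$ the assumed algorithm distinguishes them. The total time is $2^{O(BN/(\eps_0K))}$, which contradicts Gap-ETH when $K$ is large enough.

(2) Apply Lemma~\ref{lem:dfkrs} to a 3SAT instance of size $N$. Let $m$ be the largest number of the form $r^r$ with $m(32qm^2)^q\le1/\sigma$. Then $\log m=\Theta_\eps((\log N)^{1-\eps})$. Lemmas~\ref{lem:system} and~\ref{lem:gap} give a randomized polynomial-time reduction to graphs with $n\le N^{O_\eps(1)}$. The gap is $\Omega_\eps(\rho(m))$, which exceeds $(\log n)^{2/3-\eps}$ for large $N$.
\end{proof}

\section{Conclusion and Future Work}

The fractional weak domination number does not characterize the min-max regret. The coefficient $R(G,T)^3/T^2$ can be as small as $\delta^*/\lambda(D)$ and as large as $\delta^*\log D$. Since it is NP-hard to tell these extremes apart, $\delta^*$ nevertheless has the best worst-case accuracy among polynomial-time computable parameters, up to a constant factor and unless $\mathrm{P}=\mathrm{NP}$. Three questions remain.

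\begin{itemize}
\item Is approximation within $c\rho(n)$ NP-hard on general graphs, for some $c>0$? Under randomized reductions, this would follow from the sliding scale conjecture~\cite{BGLR93} by the proof of Theorem~\ref{thm:general}(2).
\item The graphs attaining Corollary~\ref{cor:integral} contain tournaments. What is the best lower bound in terms of $\delta$ and $n$ for undirected graphs?
\item We did not optimize the condition $T\ge n^7$. From which horizon on does the bound $O(\Gamma^{1/3}T^{2/3})$ of Theorem~\ref{thm:ub} hold?
\end{itemize}

\end{document}
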